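\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax\let\labelindent\relax
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*),font=\rm}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{String stability characterizes nonlinearly preconditioned gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how to recognize, from a vector field alone, that it generates a nonlinearly preconditioned gradient flow for some cost and some convex reference function. The answer is a stability property. We connect copies of the flow in series and allow the links between them to reorder the signal in time. The gain of this string is bounded independently of its length if and only if the flow has such a representation, in the form of a doubly nonlinear inclusion, and the bounds on the gain are exactly the bounds on the reference function. Stability at every operating point characterizes strictly convex pairs, and an inequality for a single copy gives the smallest condition number of a reference function. A planar quadratic field shows that reordering cannot be left out, although it is superfluous for linear fields.
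\end{abstract}

\section{Introduction}
A gradient structure supplies a dynamical system with a Lyapunov function and a variational principle at once. For the Euclidean flow $\dot x=-\nabla f(x)$, this structure can be detected without knowing $f$. A continuous field is a gradient when its circulation around every closed curve is zero, and it is the gradient of a convex function when it is cyclically monotone \cite[Sec.\,24]{rock}.

A larger class of flows comes from \emph{nonlinearly preconditioned gradient methods} \cite{maddison,laude,npgm}, in which a convex \emph{reference function} $\phi$ reshapes the gradient of the cost $f$. Smooth forms of gradient clipping and normalization are examples. Their continuous-time limit,
\begin{equation}\label{eq:flow}
\dot x(t)=-\nabla\phi^*(\nabla f(x(t))),
\end{equation}
was analyzed by Oikonomidis, Bodard, Quan and Patrinos \cite{source}. They proved convergence rates and placed \eqref{eq:flow} among the \emph{doubly nonlinear equations}. For strictly convex and supercoercive $f$, they also showed that it is the optimal closed loop of a control problem with value function $f-\min f$.

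These results take the pair $(f,\phi)$ as given. Here only the system $\dot x=-F(x)$ is given, and we ask for which fields there is a pair with
\begin{equation}\label{eq:question}
F=\nabla\phi^*\circ\nabla f.
\end{equation}

Related questions have been answered in three settings. If the preconditioner is a state-dependent Riemannian metric and $f$ is known, local conditions suffice \cite{barta,brooks}, since local metrics can be glued together. Such gluing is unavailable for \eqref{eq:question}, where one convex function must serve all states. In \emph{inverse optimal control}, return difference inequalities identify the feedbacks that are optimal for a prescribed quadratic control penalty \cite{kalman,moylan}, and the cone of Lagrangians compatible with given trajectories is described in \cite{pauwels}. Finally, \eqref{eq:question} is Godunov's form of the flux of a \emph{conservation law} with entropy $f$ \cite{godunov,lax}. The equations for the entropy are overdetermined when $n\ge3$; see \cite{jenssen} for their analysis. An entropy is known to give stability of difference schemes \cite{tadmor}, and for linear systems the Kreiss matrix theorem provides a converse \cite{kreiss}. We are not aware of a nonlinear converse.

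Our starting point is the forced system
\begin{equation}\label{eq:stage}
\dot x=-F(x)+w,\qquad z=F(x),
\end{equation}
which we call a \emph{stage}. If \eqref{eq:question} holds, convexity gives
\[
\tfrac{d}{dt}f(x)=\langle\nabla\phi(z),w-z\rangle\le\phi(w)-\phi(z).
\]
The integral of $\phi$ therefore cannot build up along a series connection of stages, except through their initial energy. This is a form of \emph{string stability} \cite{swaroop,ploeg}. It persists when the signal is shuffled in time between stages, because shuffling does not change the integral. We prove that no other mechanism produces this kind of stability.

Classical dissipativity theory constructs a storage function from a known supply rate \cite{willems,hill}. Our main task is to construct the supply rate itself. We borrow two ideas from the foundations of thermodynamics: obtaining state functions by separation from cyclic processes \cite{feinberg}, and reusing a catalyst many times \cite{fritz}. That time-varying interconnections can make a sufficient stability test necessary is familiar from robust control \cite{shamma}.

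\subsection{Contribution}
Our results are the following.
\begin{itemize}
\item We prove that $F$ is string stable under reordering if and only if it satisfies \eqref{eq:question} in the form of an inclusion, with a level-bounded cost. No constant is lost in either direction (Theorem~\ref{thm:main}).
\item We show that a homeomorphism arises from a strictly convex cost and a strictly convex reference function exactly when it is string stable at every operating point (Theorem~\ref{thm:strict}). We also characterize the fields that admit a smooth and strongly convex reference function with prescribed constants (Theorem~\ref{thm:smooth}).
\item We exhibit a planar field that is string stable without reordering but admits no strongly convex reference function (Proposition~\ref{prop:example}).
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm and $|A|$ for Lebesgue measure. A function is \emph{level-bounded} if its sublevel sets are bounded. For locally Lipschitz $f$, $\partial f(x)$ is the Clarke subdifferential, the convex hull of the limits of gradients at nearby points \cite{clarke}. For convex functions it is the usual subdifferential.

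Let $U\subseteq\bR^n$ be open and convex. Convex functions on $U$ are real-valued, $\phi^*(y)=\sup_{v\in U}\{\langle y,v\rangle-\phi(v)\}$, and $D_\phi$ is the Bregman divergence. The space $\cC(U)$ of continuous functions carries the topology of uniform convergence on compact sets. A pointwise bounded sequence of convex functions has a subsequence converging in $\cC(U)$ \cite[Thm.\,10.9]{rock}.

A \emph{measure} is a finite nonnegative Borel measure with compact support in $U$, and $\rho(\psi)=\int\psi\,d\rho$. The \emph{convex order} $\rho\preceq\rho'$ means that $\rho(\psi)\le\rho'(\psi)$ for all convex $\psi$ on $U$. It implies equality of masses. A \emph{signal} is a measurable map $w$ from an interval $[0,T]$ to a compact subset of $U$. Its occupation measure $[w]$ is defined by $[w](\psi)=\int_0^T\psi(w(t))\,dt$.

\section{String stability and factorization}
This section establishes the main equivalence. We first list the hypotheses on the field and on the functions that measure the size of a signal.

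\begin{assumption}\label{ass}
The data satisfy:
\begin{enumerate}
\item $F:\bR^n\to\bR^n$ is locally Lipschitz. Its range $U$ is open, convex and contains $0$, and $\liminf_{\|x\|\to\infty}\|F(x)\|>0$.
\item The \emph{gauges} $\alpha,\beta:U\to\bR$ are convex, vanish at $0$, and satisfy $0<\alpha\le\beta$ elsewhere.
\end{enumerate}
\end{assumption}

The first item holds in the setting of \cite[Sec.\,III]{source}, where $F$ is a homeomorphism onto the interior of the domain of $\phi$. The set $U$ may be bounded, as it is for clipping. Assumption~\ref{ass} is in force for the rest of the section.

A \emph{factorization} of $F$ is a pair of a locally Lipschitz $f:\bR^n\to\bR$ and a convex $\phi:U\to\bR$ such that
\begin{equation}\label{eq:fact}
\partial f(x)\subseteq\partial\phi(F(x))\qquad\text{for all }x\in\bR^n.
\end{equation}
Then $F(x)\in\partial\phi^*(y)$ for every $y\in\partial f(x)$, which is \eqref{eq:question} when $f$ and $\phi^*$ are differentiable. We call $\phi$ \emph{admissible} if it belongs to a factorization.

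Fix an initial state $x_0$, and let $\cT w$ be the output of \eqref{eq:stage} with $x(0)=x_0$. A \emph{link} is a map $\pi$ of $[0,T]$ that cuts it into finitely many intervals of equal length and permutes them by translations. It models a channel that stores a signal in packets and forwards them in any order. A string of $N$ stages is given by
\[
z_1=\cT w,\qquad z_{k+1}=\cT(z_k\circ\pi_k),\quad 1\le k<N.
\]

\begin{definition}
The field $F$ is \emph{$(\alpha,\beta)$-string stable} if \eqref{eq:stage} has a solution on $[0,T]$ for every signal on $[0,T]$, and for each $N$ there is a constant $c_N$ such that
\begin{equation}\label{eq:string}
\int_0^T\alpha(z_N(t))\,dt\le\int_0^T\beta(w(t))\,dt+c_N
\end{equation}
for all $T$, all signals $w$ and all links $\pi_1,\dots,\pi_{N-1}$.
\end{definition}

The bias $c_N$ accounts for the initial states. The essential requirement is that the gauges do not depend on $N$.

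A \emph{path} is a Lipschitz curve $\gamma:[0,T]\to\bR^n$ for which $w_\gamma=F(\gamma)+\dot\gamma$ is a signal. It solves \eqref{eq:stage} with input $w_\gamma$ and output $z_\gamma=F(\gamma)$. Put
\[
\Lambda_\gamma(\phi)=[w_\gamma](\phi)-[z_\gamma](\phi).
\]
A \emph{loop} is a path from $x_0$ to $x_0$. For a loop, $\Lambda_\gamma$ vanishes on affine functions. Since $U$ is open, any segment is a path when traversed slowly enough. As $F$ is onto $U$, there is thus a loop whose output passes through any given finite subset of $U$. Pausing at a state $x$ for time $m$ adds $m\delta_{F(x)}$ to both $[w_\gamma]$ and $[z_\gamma]$.

We need three lemmas. In the first, $f$ is obtained as the required supply of \cite{willems,hill}.

\begin{lemma}\label{lem:storage}
The following hold.
\begin{enumerate}
\item For a factorization $(f,\phi)$ and a path $\gamma$ on $[0,T]$, we have $f(\gamma(T))-f(\gamma(0))\le\Lambda_\gamma(\phi)$.
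\item A convex $\phi$ is admissible if and only if $\Lambda_\gamma(\phi)\ge0$ for every loop $\gamma$.
\item If $F$ is $(\alpha,\beta)$-string stable and $(f,\phi)$ is a factorization with $\phi(0)=0$ and $\phi>0$ elsewhere, then $f$ is level-bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
``(i)'': For almost every $t$, the definition of the Clarke subdifferential and \eqref{eq:fact} give
\[
\tfrac{d}{dt}f(\gamma)\le\max_{y\in\partial f(\gamma)}\langle y,w_\gamma-z_\gamma\rangle\le\phi(w_\gamma)-\phi(z_\gamma).
\]

``(ii)'': Necessity follows from (i). For sufficiency, let $f(x)$ be the infimum of $\Lambda_\gamma(\phi)$ over paths from $x_0$ to $x$. Appending a fixed path from $x$ to $x_0$ shows that $f(x)>-\infty$. By concatenation, $f$ satisfies the inequality in (i).

Given a closed ball $B$, choose $\delta>0$ so that the closed $\delta$-neighborhood of $F(B)$ lies in $U$, and let $L$ be a Lipschitz constant of $\phi$ there. The segment between $x,x'\in B$, traversed at speed $\delta$, has $\Lambda_\gamma(\phi)\le L\|x-x'\|$. Hence $f$ is locally Lipschitz.

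Let $f$ be differentiable at $x$ and let $v\in U$. The curve $x+t(v-F(x))$ is a path on short intervals. Dividing the inequality in (i) by $T\to0$ yields
\[
\langle\nabla f(x),v-F(x)\rangle\le\phi(v)-\phi(F(x)).
\]
So $\nabla f(x)\in\partial\phi(F(x))$. Since $\partial\phi$ has a closed graph and convex values, \eqref{eq:fact} follows.

``(iii)'': Choose $R,\varepsilon>0$ so that $\|F(x)\|\ge\varepsilon$ for $\|x\|\ge R$ and $U$ contains the closed $\varepsilon$-ball about $0$. By convexity there is $c>0$ with $\alpha(v),\phi(v)\ge c\|v\|$ whenever $\|v\|\ge\varepsilon$. Steer the stage to a point $x$ with $\|x\|>R$ and then set $w=0$. By \eqref{eq:string} with $N=1$, $\alpha(z)$ is integrable on $[0,\infty)$, so the motion reaches the sphere of radius $R$. Its speed is $\|z\|$, and (i) applied up to the first such time gives
\[
f(x)\ge\min_{\|x'\|=R}f(x')+c(\|x\|-R).\qedhere
\]
\end{proof}

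The second lemma shows that links can imitate any decrease in the convex order. Its last item is a variant of the weak density of rearrangements among Markov operators \cite{brown}.

\begin{lemma}\label{lem:order}
The following hold.
\begin{enumerate}
\item For every measure $\rho$ there are finitely supported $\rho_-\preceq\rho\preceq\rho_+$ whose integrals of $\alpha$ and $\beta$ are arbitrarily close to those of $\rho$.
\item If $z$ is a signal on $[0,T]$ and $\sum_{j=1}^mm_j\delta_{v_j}\preceq[z]$, there is a measurable partition $(A_j)$ of $[0,T]$ with $|A_j|=m_j$ and $\int_{A_j}z=m_jv_j$.
\item Let $F$ be $(\alpha,\beta)$-string stable. If $w_1,\dots,w_N$ are signals on $[0,T]$ with $z_k=\cT w_k$ and $[w_{k+1}]\preceq[z_k]$, then $[z_N](\alpha)\le[w_1](\beta)+c_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
``(i)'': Take a fine cubical grid. For $\rho_-$, move the mass of each cell to its barycenter. For $\rho_+$, distribute each point over the vertices of its cell, preserving the mean.

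``(ii)'': By Strassen's theorem \cite{strassen}, $[z]=\sum_j\rho_j$ for measures $\rho_j$ of mass $m_j$ and barycenter $v_j$. The nonnegative functions $p_j=(d\rho_j/d[z])\circ z$ sum to one, and $\int p_j=m_j$, $\int p_jz=m_jv_j$. On an atomless space, a finite partition of unity can be replaced by the indicators of a partition while preserving finitely many integrals \cite{dww}.

``(iii)'': By Gr\"onwall's inequality on a compact neighborhood of the trajectory, $\cT w^{j}\to\cT w$ uniformly whenever $\int_0^t(w^j-w)\to0$ uniformly in $t$.

Suppose that $[w]\preceq[z]$, and divide $[0,T]$ into equal intervals $I_1,\dots,I_m$. Jensen's inequality and (ii) give a partition with $|A_j|=T/m$ and $\int_{A_j}z=\int_{I_j}w$. Now divide $[0,T]$ into $ml$ equal packets. For large $l$, we can approximate the $A_j$ by unions of packets and then reassign a small fraction of them to equalize the counts. This gives a partition $(A_j')$ into sets of $l$ packets with $\sum_j|A_j\triangle A_j'|\le1/m$. Let the link $\pi^m$ map each $I_j$ onto $A_j'$. Then $\int_0^t(z\circ\pi^m-w)=O(1/m)$ uniformly in $t$, so $\cT(z\circ\pi^m)\to\cT w$ uniformly.

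For a fixed link, $z\mapsto\cT(z\circ\pi)$ is continuous in the uniform norm. By induction, each $z_k$ is therefore a uniform limit of outputs of strings of $k$ stages with input $w_1$. It remains to pass to the limit in \eqref{eq:string}.
\end{proof}

\begin{lemma}\label{lem:sep}
The following hold.
\begin{enumerate}
\item Let $\cK\subset\cC(U)$ be a nonempty compact convex set of convex functions, none of them admissible. Then some loop $\gamma$ has $\Lambda_\gamma(\phi)<0$ for all $\phi\in\cK$.
\item Let $Q\subset U$ be compact and $\varepsilon>0$. Let $\mathcal G\subset\cC(Q)\times\cC(Q)\times\bR$ be nonempty and convex, with no element whose three components all exceed $-\varepsilon$ everywhere. Then there are measures $a,b$ on $Q$ and $\lambda\ge0$ such that
\[
a(g_1)+b(g_2)+\lambda g_3\le-\varepsilon\quad\text{for all }g\in\mathcal G.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
``(i)'': By Lemma~\ref{lem:storage}(ii) and compactness, there are loops $\gamma_1,\dots,\gamma_m$ such that the compact convex set $\{(\Lambda_{\gamma_i}(\phi))_i\mid\phi\in\cK\}$ misses $\bR^m_+$. Strict separation gives $\lambda_i\ge0$ with $\sum_i\lambda_i\Lambda_{\gamma_i}<0$ on $\cK$. After perturbing and scaling, the $\lambda_i$ are integers. Concatenate $\lambda_i$ copies of each $\gamma_i$.

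``(ii)'': Separate $\mathcal G$ from the open convex set of triples exceeding $-\varepsilon$. The separating functional is bounded below on that set, hence positive. Represent it by the Riesz theorem and normalize its total mass to one.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item $F$ is $(\alpha,\beta)$-string stable.
\item $F$ has a factorization $(f,\phi)$ with $f$ level-bounded and $\alpha\le\phi\le\beta$.
\end{enumerate}
In that case one may take $c_N=N(f(x_0)-\min f)$.
\end{theorem}
\begin{proof}
``(ii)$\Rightarrow$(i)'': Lemma~\ref{lem:storage}(i) gives $f(x(t))\le f(x_0)+[w](\phi)$. So the state stays in a compact set and exists on $[0,T]$. The same lemma gives
\[
[\cT w](\phi)\le[w](\phi)+f(x_0)-\min f.
\]
Links preserve occupation measures. Adding these inequalities over the stages and using $\alpha\le\phi\le\beta$ proves \eqref{eq:string}.

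``(i)$\Rightarrow$(ii)'': Let $\cK$ be the compact convex set of convex $\phi$ with $\alpha\le\phi\le\beta$. By Lemma~\ref{lem:storage}(iii), it suffices to find an admissible element of $\cK$. Suppose there is none. Take $\gamma$ from Lemma~\ref{lem:sep}(i), and put $\mu=[w_\gamma]$, $\nu=[z_\gamma]$.

\emph{Step 1: a certificate.} Consider the triples
\[
(\beta-\psi,\ \psi-\alpha,\ \Lambda_\gamma(\psi)),\qquad\psi\text{ convex on }U.
\]
Their restrictions satisfy the hypothesis of Lemma~\ref{lem:sep}(ii) for some $Q$ and $\varepsilon$. Otherwise, letting $Q$ exhaust $U$ and $\varepsilon\to0$, we would obtain a pointwise bounded sequence of convex functions with a limit point $\phi\in\cK$ satisfying $\Lambda_\gamma(\phi)\ge0$. Hence
\[
a(\beta-\psi)+b(\psi-\alpha)+\lambda(\mu-\nu)(\psi)\le-\varepsilon
\]
for all convex $\psi$. Taking $\psi=0$ gives $a(\beta)<b(\alpha)$. Replacing $\psi$ by $t\psi$ with $t\to\infty$ gives $b+\lambda\mu\preceq a+\lambda\nu$. If $\lambda=0$, then $b(\alpha)\le a(\alpha)\le a(\beta)$, which is false. Dividing by $\lambda$, we may therefore assume that
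\begin{equation}\label{eq:cert}
b+\mu\preceq a+\nu,\qquad a(\beta)<b(\alpha).
\end{equation}
By Lemma~\ref{lem:order}(i), we may replace $a$ by $a_+$ and $b$ by $b_-$, so that both are finitely supported.

The meaning of \eqref{eq:cert} is that the output of the loop, together with $a$, can be rearranged into the input of the same loop together with $b$. We now let each stage of a string make this exchange.

\emph{Step 2: a loop for each stage.} Fix an integer $N$ with
\[
\delta:=N\big(b(\alpha)-a(\beta)\big)-\mu(\beta)>0,
\]
and put $\rho_k=(N-k)a+kb$. By \eqref{eq:cert},
\begin{equation}\label{eq:exchange}
\rho_k+\mu\preceq\rho_{k-1}+\nu,\qquad1\le k\le N.
\end{equation}
A stage can transmit $\rho_{k-1}$ unchanged by pausing at suitable states. Traveling between these states uses additional input, which the earlier stages must also transmit. We account for it backwards.

Set $e_N=0$. For $k=N,\dots,1$, choose a loop $\gamma_k$ of positive duration whose output passes through all atoms of $\rho_{k-1}+e_k$. Put $\mu_k=[w_{\gamma_k}]$ and $\nu_k=[z_{\gamma_k}]$, and choose a finitely supported $e_{k-1}\succeq e_k+\mu_k$.

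Only now pick an integer $M\ge1$. Let $\Gamma_k$ consist of $M$ rounds of $\gamma$ followed by $\gamma_k$, with pauses inserted so that
\begin{align*}
[w_{\Gamma_k}]&=M(\rho_{k-1}+\mu)+e_k+\mu_k,\\
[z_{\Gamma_k}]&=M(\rho_{k-1}+\nu)+e_k+\nu_k.
\end{align*}
By \eqref{eq:exchange} and the choice of $e_k$,
\begin{equation}\label{eq:chain}
[w_{\Gamma_{k+1}}]+\nu_k\preceq[z_{\Gamma_k}],\qquad1\le k<N.
\end{equation}
In particular, the durations $T_k$ of the $\Gamma_k$ decrease with $k$.

\emph{Step 3: the string.} Let $T=T_1$ and $w_1=w_{\Gamma_1}$. Suppose that $w_k$ is a signal on $[0,T]$ that agrees with $w_{\Gamma_k}$ on $[0,T_k]$. By uniqueness of solutions, $z_k=\cT w_k$ agrees with $z_{\Gamma_k}$ there. For $k<N$, \eqref{eq:chain} then gives $[w_{\Gamma_{k+1}}]+r\preceq[z_k]$ for a measure $r$ of mass $T-T_{k+1}$. Define $w_{k+1}$ by extending $w_{\Gamma_{k+1}}$ to $[0,T]$ with the barycenter of $r$, which lies in $U$. Jensen's inequality gives $[w_{k+1}]\preceq[z_k]$.

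Since $\alpha\ge0$, \eqref{eq:exchange} yields
\begin{align*}
[z_N](\alpha)&\ge M(\rho_{N-1}+\nu)(\alpha)\ge MN\,b(\alpha),\\
[w_1](\beta)&=M\big(N a(\beta)+\mu(\beta)\big)+(e_1+\mu_1)(\beta).
\end{align*}
Lemma~\ref{lem:order}(iii) now gives $M\delta\le c_N+(e_1+\mu_1)(\beta)$. The right-hand side does not depend on $M$, a contradiction.
\end{proof}

For $U=\bR^n$ and $\kappa\ge1$, the theorem says that all strings have $L^2$ gain at most $\sqrt\kappa$ exactly when $F$ has a level-bounded cost and a reference function with
\[
\tfrac12\|v\|^2\le\phi(v)\le\tfrac\kappa2\|v\|^2.
\]
The case $\kappa=1$ singles out the Euclidean gradient flows. The bias per stage, $f(x_0)-\min f$, is the value function of the control problem in \cite[Sec.\,III]{source}.

\begin{remark}
For $\cC^1$ data, \eqref{eq:fact} gives $\nabla(\phi\circ F)=(DF)^\top\nabla f$. Thus $f$ is an entropy of $\partial_tu+\partial_\xi F(u)=0$. Its entropy flux is $\phi(\nabla\phi^*(\nabla f))$, the quantity in the gradient dominance condition used in \cite{source}. A string without reordering is the semidiscrete upwind scheme for this equation. The implication (ii)$\Rightarrow$(i) is therefore essentially classical entropy stability \cite{tadmor}. The new implication (i)$\Rightarrow$(ii) derives an entropy from stability.
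\end{remark}

\section{Strictly convex and smooth reference functions}
The inclusion in \eqref{eq:fact} need not determine $F$. Let $B$ be a closed ball with center $c$ and radius $r<\|c\|$, and let $F$ be a Lipschitz map with $F(B)=B$ that is the identity outside $B$. Whatever $F$ does inside $B$, it has the factorization
\[
f(x)=\phi(x)=\tfrac12\|x\|^2+\tfrac12\max\{r^2-\|x-c\|^2,0\},
\]
since this convex function is affine on $B$. We now give two criteria that exclude such flat pieces. The first also tests the string around every nonzero constant input.

\begin{theorem}\label{thm:strict}
Let $F$ be a locally Lipschitz homeomorphism from $\bR^n$ onto an open convex set $U$. The following are equivalent:
\begin{enumerate}
\item For every $\bar v\in U$, the field $F-\bar v$ is string stable for some pair of gauges.
\item $F$ has a factorization in which both $f$ and $\phi$ are strictly convex.
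\end{enumerate}
In that case $\phi^*$ is differentiable at every $y\in\partial f(x)$, and $\nabla\phi^*(y)=F(x)$.
\end{theorem}
\begin{proof}
Each $F-\bar v$ satisfies Assumption~\ref{ass}(i) and has the same paths as $F$. If $(f,\phi)$ factorizes $F$, $\bar v=F(\bar x)$ and $p\in\partial f(\bar x)$, then
\begin{align*}
\tilde f(x)&=f(x)-\langle p,x\rangle,\\
\tilde\phi(v)&=\phi(\bar v+v)-\phi(\bar v)-\langle p,v\rangle
\end{align*}
factorize $F-\bar v$. When $\phi$ is strictly convex, $\tilde\phi$ is positive away from $0$.

``(ii)$\Rightarrow$(i)'': The convex function $\tilde f$ has the unique minimizer $\bar x$, so it is level-bounded. Apply Theorem~\ref{thm:main} with $\alpha=\beta=\tilde\phi$.

``(i)$\Rightarrow$(ii)'': By Lemma~\ref{lem:storage}(ii), the admissible functions form a closed convex cone $\mathcal A$ in the separable metrizable space $\cC(U)$. By Theorem~\ref{thm:main}, every $\bar v\in U$ is the unique minimizer of some element of $\mathcal A$. Take a dense sequence $(\phi_j)$ in $\mathcal A$ and weights $\theta_j>0$ for which $\phi=\sum_j\theta_j\phi_j$ converges in $\cC(U)$. Then $\phi\in\mathcal A$.

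If $\phi$ were affine on a nontrivial segment, so would be every $\phi_j$, and hence every element of $\mathcal A$. But one of them has a strict minimum at the midpoint. So $\phi$ is strictly convex.

Let $(f,\phi)$ be a factorization, and fix $\bar x$ and $p\in\partial f(\bar x)$. By Lemma~\ref{lem:storage}(iii) applied to $F-F(\bar x)$, the function $\tilde f$ is level-bounded and so attains its minimum. Any minimizer $x$ satisfies $p\in\partial\phi(F(x))\cap\partial\phi(F(\bar x))$. Strict convexity of $\phi$ and injectivity of $F$ force $x=\bar x$. Thus $f$ has at each point an affine minorant that touches it only there, so $f$ is strictly convex.

Finally, for $y\in\partial f(x)$, the set $\partial\phi^*(y)$ is convex and contains $F(x)$. By strict convexity it contains no other point of the open set $U$, so it is a singleton. Differentiability follows from \cite[Thm.\,25.1]{rock}.
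\end{proof}

The second criterion controls the curvature of $\phi$ and involves only one stage. A \emph{matching} for a loop $\gamma$ consists of two finite measurable partitions $(A_j)$ and $(B_j)$ of its time interval, with $|A_j|=|B_j|>0$, such that the mean of $z_\gamma$ on $A_j$ equals the mean of $w_\gamma$ on $B_j$. We denote this mean by $v_j$. The criterion compares the fluctuations of the output and the input around their common means.

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{ass} hold, with $\alpha,\beta$ differentiable and $\beta-\alpha$ convex. The following are equivalent:
\begin{enumerate}
\item Every loop and every matching satisfy
\[
\sum_j\int_{A_j}D_\alpha(z_\gamma,v_j)\,dt\le\sum_j\int_{B_j}D_\beta(w_\gamma,v_j)\,dt.
\]
\item $F$ has a factorization in which $\phi-\alpha$ and $\beta-\phi$ are convex and nonnegative.
\end{enumerate}
In that case $f$ and $\phi$ are $\cC^1$, and $\nabla f=\nabla\phi\circ F$.
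\end{theorem}
\begin{proof}
Two convex functions with a differentiable sum are both differentiable. Under (ii), this shows that $\phi$ is $\cC^1$, and the last claim follows from \eqref{eq:fact}.

Put $s=\sum_j|A_j|\delta_{v_j}$. By Jensen's inequality and Lemma~\ref{lem:order}(ii), the measures arising in this way are exactly the finitely supported $s$ with $s\preceq[z_\gamma]$ and $s\preceq[w_\gamma]$. The inequality in (i) reads
\begin{equation}\label{eq:ripple}
([z_\gamma]-s)(\alpha)\le([w_\gamma]-s)(\beta).
\end{equation}

``(ii)$\Rightarrow$(i)'': Convexity of $\phi-\alpha$, the inequality $\Lambda_\gamma(\phi)\ge0$ and convexity of $\beta-\phi$ give in turn
\begin{align*}
([z_\gamma]-s)(\alpha)&\le([z_\gamma]-s)(\phi)\\
&\le([w_\gamma]-s)(\phi)\le([w_\gamma]-s)(\beta).
\end{align*}

``(i)$\Rightarrow$(ii)'': Let $\cK$ be the set of $\phi$ for which $\phi-\alpha$ and $\beta-\phi$ are convex and nonnegative. It is compact, convex and contains $\alpha$. Suppose that none of its elements is admissible. Take $\gamma$ from Lemma~\ref{lem:sep}(i), and put $\mu=[w_\gamma]$, $\nu=[z_\gamma]$. For convex $\psi_1,\psi_2$, consider the triples
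\[
\big(h,\,-h,\,\Lambda_\gamma(\alpha+\psi_1)\big),\qquad h=\beta-\alpha-\psi_1-\psi_2.
\]

We claim that Lemma~\ref{lem:sep}(ii) applies for some $Q$ and $\varepsilon$. If not, there is a sequence of pairs with $h\to0$ in $\cC(U)$ and $\liminf\Lambda_\gamma(\alpha+\psi_1)\ge0$. Moving an affine function from $\psi_1$ to $\psi_2$ does not change the triple, so we may assume $\psi_1\ge\psi_1(0)=0$. The functions $\psi_2$ are then locally bounded above and bounded at $0$. By convexity they are locally bounded, and hence so are the $\psi_1$.

A limit point satisfies $\psi_1+\psi_2=\beta-\alpha$, so both summands are differentiable. Both $\psi_1$ and $\beta-\alpha$ attain their minimum value $0$ at the origin. Thus $\psi_2$ and its gradient vanish there, and $\psi_2\ge0$. We obtain $\alpha+\psi_1\in\cK$ with $\Lambda_\gamma(\alpha+\psi_1)\ge0$, contrary to the choice of $\gamma$. This proves the claim.

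Consequently, for all convex $\psi_1,\psi_2$,
\[
(a-b)(h)+\lambda(\mu-\nu)(\alpha+\psi_1)\le-\varepsilon.
\]
Scaling $\psi_2$ gives $b\preceq a$, and scaling $\psi_1$ gives $b+\lambda\mu\preceq a+\lambda\nu$. Taking $\psi_1=\psi_2=0$ gives
\[
(a-b)(\beta-\alpha)+\lambda(\mu-\nu)(\alpha)<0.
\]
The first term is nonnegative, so $\lambda>0$ and we may assume $\lambda=1$. With $s=b+\mu$, these relations become
\begin{gather*}
s\preceq a+\mu,\qquad s\preceq a+\nu,\\
\delta:=(a+\nu-s)(\alpha)-(a+\mu-s)(\beta)>0.
\end{gather*}
They persist when $a$ and $s$ are replaced by sufficiently close $a_+$ and $s_-$. So let both be finitely supported.

Choose a loop $\gamma_0$ whose output passes through the atoms of $a$. Its input and output measures $\mu_0,\nu_0$ have the same mass and barycenter. Let $s_0$ be the corresponding point mass. Running $\gamma$ for $M$ rounds and then $\gamma_0$ with pauses gives a loop with input and output measures
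\[
M(a+\mu)+\mu_0\quad\text{and}\quad M(a+\nu)+\nu_0.
\]
Both dominate $Ms+s_0$ in the convex order. Now \eqref{eq:ripple} gives $M\delta\le(\mu_0-s_0)(\beta)$ for every $M$, a contradiction.
\end{proof}

For $U=\bR^n$ and quadratic gauges, the criterion is
\[
\sum_j\int_{A_j}\|z_\gamma-v_j\|^2dt\le\kappa\sum_j\int_{B_j}\|w_\gamma-v_j\|^2dt.
\]
It holds for a given $\kappa\ge1$ exactly when \eqref{eq:question} has a solution with $\phi$ $1$-strongly convex and $\nabla\phi$ $\kappa$-Lipschitz. Indeed, subtracting a common linear function from $f$ and $\phi$, and a constant from $\phi$, puts any such solution in the form (ii). The best constant $\kappa\ge 1$ is therefore the smallest condition number of a reference function generating $F$.

\begin{remark}
In Theorem~\ref{thm:smooth}, $\phi$ inherits strong convexity from $\alpha$, and also essential smoothness by \cite[Lem.\,26.2]{rock}. The cost is level-bounded if $F$ is also string stable, by Lemma~\ref{lem:storage}(iii). The two remaining hypotheses of \cite[Sec.\,II]{source}, that $\phi$ is even and $f\in\cC^2$, are neither assumed nor obtained here.
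\end{remark}

\section{The role of reordering}
For an invertible linear field $F(x)=Ax$ and quadratic gauges, strings without reordering already detect \eqref{eq:question}. The transfer function of $N$ stages at frequency $\omega/N$ tends to $\exp(-\mathrm i\omega A^{-1})$. Boundedness over $\omega\in\bR$ forces $A=V\Delta V^{-1}$ with $V$ real and $\Delta$ real and diagonal, and stability of one stage makes $\Delta$ positive. Then $A=(VV^\top)(V^{-\top}\Delta V^{-1})$ is a product of two positive definite matrices. This is the elementary case of \cite{kreiss}.

The nonlinear situation is different. The Jacobian of the following field has eigenvalues $2$ and $1$ everywhere, so all its linearizations have quadratic factorizations.

\begin{proposition}\label{prop:example}
Let $F(x)=(2x_1,\,x_2+x_1^2)$ on $\bR^2$ and $x_0=0$.
\begin{enumerate}
\item If all links are the identity, then for all $N$, $T$ and $w$,
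\[
\int_0^T\|z_N\|^2dt\le\int_0^T\big(2\|w\|^2+8\|w\|^4\big)dt.
\]
\item Every admissible $\phi$ grows at most linearly along the ray $\{0\}\times[0,\infty)$. Hence $F$ has no strongly convex reference function, and it is not $(\|\cdot\|^2,\beta)$-string stable for any $\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
``(i)'': Extend $w$ by zero to $\bR$, and let the states vanish for $t\le0$. Write $w=(2p_0,y_0)$ and $z_k=(2p_k,y_k)$. Let $\mathsf A$ and $\mathsf B$ denote convolution with the probability densities $2e^{-2t}$ and $e^{-t}$ on $t\ge0$, and put $\mathsf R=(I+\mathsf B)/2$. These operators commute, preserve positivity and are contractions on $L^2$. Their transfer functions show that $\mathsf B=\mathsf R\mathsf A$.

Put $g_k=(p_{k-1}-p_k)^2$ and $r_k=y_k-2p_k^2$. The stage equations give
\begin{align*}
\dot p_k&=2(p_{k-1}-p_k),\\
\tfrac{d}{dt}p_k^2&=2(p_{k-1}^2-g_k-p_k^2),\\
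\dot r_k&=r_{k-1}+2g_k-r_k.
\end{align*}
Thus $p_k=\mathsf Ap_{k-1}$. With $G_k=\mathsf A^{N-k+1}g_k$, iterating the other two equations yields
\begin{align}
p_N^2+\textstyle\sum_{k=1}^NG_k&=\mathsf A^Np_0^2,\label{eq:G}\\
r_N&=\mathsf B^Nr_0+2\textstyle\sum_{k=1}^N\mathsf R^{N-k+1}G_k.\label{eq:r}
\end{align}
Jensen's inequality gives $g_{k+1}\le\mathsf Ag_k$, so $G_1\ge\dots\ge G_N\ge0$ pointwise. We claim that
\begin{equation}\label{eq:max}
\Big\|\sum_k\mathsf R^{N-k+1}G_k\Big\|_2\le2\Big\|\sum_kG_k\Big\|_2.
\end{equation}
Put $H_m=G_m-G_{m+1}\ge0$ with $G_{N+1}=0$, so that $\sum_mmH_m=\sum_kG_k$. For $0\le\psi\in L^2(\bR)$, summation by parts gives
\[
\int\psi\sum_k\mathsf R^{N-k+1}G_k\le\int\Psi\sum_mmH_m,
\]
where
\[
\Psi=\max_{1\le m\le N}\frac1m\sum_{k=1}^m(\mathsf R^*)^{N-k+1}\psi.
\]
It suffices to show that $\|\Psi\|_2\le2\|\psi\|_2$. Let $(\xi_j)_{j\in\mathbb Z}$ be independent random variables, each equal to $0$ or to a standard exponential variable with probability $1/2$. The map
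\[
\tau(t,(\xi_j)_j)=(t+\xi_0,(\xi_{j+1})_j)
\]
is invertible and preserves the product of Lebesgue measure with the law of the sequence. Moreover, $(\mathsf R^*)^j\psi=\mathbb E[\psi\circ\tau^j]$. The averages defining $\Psi$ are thus expectations of ergodic averages of $\psi\circ\tau^N$ under $\tau^{-1}$. On any $\sigma$-finite space, the supremum of the ergodic averages of a function has at most twice its $L^2$ norm \cite[Sec.\,1.6]{krengel}. Together with Jensen's inequality, this proves \eqref{eq:max}.

Combining \eqref{eq:G}--\eqref{eq:max}, we get $\|p_N^2\|_2\le\|p_0^2\|_2$ and $\|r_N\|_2\le\|r_0\|_2+4\|p_0^2\|_2$. Therefore
\[
\|y_N\|_2\le\|y_0\|_2+8\|p_0^2\|_2,\qquad\|p_N\|_2\le\|p_0\|_2,
\]
and the assertion follows by squaring.

``(ii)'': Let $(f,\phi)$ be a factorization. Since $F$ is a diffeomorphism, $\nabla f=\nabla\phi\circ F$ almost everywhere. The locally Lipschitz functions
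\[
\hat f(p,r)=f(p,r+p^2),\quad\hat\phi(p,r)=\phi(2p,r+2p^2)
\]
then satisfy $\partial_r\hat\phi=\partial_r\hat f$ and $\partial_p\hat\phi=2\partial_p\hat f$ almost everywhere. So $\hat\phi-\hat f$ depends only on $p$, and $\hat\phi-2\hat f$ only on $r$. It follows that $\hat\phi(p,r)=\eta(p)+E(r)$ for some functions $\eta$ and $E$. By convexity of $\phi$,
\begin{align*}
\phi(0,r+2)&\le\tfrac12\big(\hat\phi(1,r)+\hat\phi(-1,r)\big)\\
&=\phi(0,r)+\tfrac12\big(\eta(1)+\eta(-1)\big)-\eta(0)
\end{align*}
for every $r$. This gives the growth bound, and the last claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
We characterized nonlinearly preconditioned gradient flows by a property of the vector field that mentions neither the cost nor the reference function. Strings with reordering have bounded gain exactly for these flows, understood as inclusions, and both functions are recovered from that bound. Two further criteria identify the strictly convex and the well-conditioned cases. Reordering is necessary in Theorem~\ref{thm:main}, but we do not know whether it is necessary in Theorem~\ref{thm:strict}, where the gauges are free. It would also be interesting to determine how quickly the gain grows with the length of the string when no factorization exists.

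\end{document}
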